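# Property A Characterizes Size-Independent Feasibility of Local Safety Filters on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a safety filter based on Control Barrier Functions (CBFs) can run on a network with a communication radius and a gain that do not grow with the network. We consider control-affine networks of bounded degree with compact convex input sets and finite-range, uniformly Lipschitz data, whose CBF constraints are centrally feasible with a uniform margin. All such networks over a class of graphs admit always-feasible filters of bounded radius and gain if and only if the class has Yu's Property A. Grids, trees and planar graphs have this property, and expanders do not. Necessity holds even for dynamic controllers, and even if a boundary layer of the safe set is given up. We then consider linear networks with local convex constraints around the origin and a stabilizing linear backup controller, all with uniform bounds. The same property decides whether one local soft-min barrier per node can certify the maximal control invariant set up to any prescribed loss.

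## I. Introduction

A safety filter changes a desired input as little as possible while keeping the state in a prescribed set. Control Barrier Functions (CBFs) express this requirement through inequalities on the input [1], which must be solvable at every state the system visits. The backup CBF (BCBF) method builds suitable sets from a backup controller [2], [3]. It produces many constraints, which can be merged by a soft-min [4]. Alan and De Schutter [5] gave an a priori feasibility condition for the merged constraint: strict safety, together with a smoothing parameter above an explicit threshold.

On a network, this guarantee is not uniform in the size. The threshold grows like $\log N$ for $N$ constraints, and the filter reads the entire state. One would like each node to decide from nearby measurements, with parameters that stay fixed as the network grows.

Existing distributed filters split constraints between agents [6], impose contracts [7], or coordinate through auxiliary dynamics and repeated communication [8], [9]. Recent designs use two time scales [10], distributed prediction [11], or braking backups [12]. Structured invariant sets for linear networks are computed in [13], [14]. These works give particular designs and sufficient conditions. In related problems, locality has been derived from bounds on neighborhood growth [15], [16]. Lower bounds for local linear programming are known on specially built graphs [15], [17]. To our knowledge, the graphs on which centralized feasibility can always be recovered locally have not been identified.

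**Contributions.** For classes of bounded degree, we show that the answer is Property A, a notion from coarse geometry [18]. Results (i)–(iii) assume finite-range, uniformly Lipschitz, control-affine data, compact convex input sets and a uniform centralized feasibility margin (Definition 1).

(i) Under subexponential growth, one soft-min constraint per node suffices, with a smoothing threshold independent of $N$.

(ii) Under Property A, a filter of bounded radius and gain satisfies all CBF constraints on the whole safe set.

(iii) On *every* class without Property A, some such networks defeat all controllers of bounded radius and gain. This holds although the designer knows the graph and the model, and the centralized problem is feasible at every safe state.

(iv) For linear networks with convex constraints and a stabilizing backup controller (Assumption 1), Property A is necessary and sufficient for approximating the maximal control invariant set by jointly feasible local barriers. No weak coupling is assumed.

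**Organization.** Section II collects background. Section III treats a given safe set, and Section IV constructs safe sets from a backup controller. Section V evaluates the bounds on three graph families, and Section VI concludes.

## II. Background

### A. Notation

All graphs are finite with degrees at most $D\ge2$. The network graph $G=(V,E)$ is connected and has $N\ge2$ nodes. The hop distance is $d(i,j)$. The ball $\mathcal N_R(i)$ of radius $R$ has at most $D^{R+1}$ nodes. The set of edges leaving a node set $S$ is $\partial S$. A *flow* is a family $\psi_{ij}=-\psi_{ji}$ indexed by adjacent nodes, so $\sum_i\sum_j\psi_{ij}=0$.

For $x=(x_i)_{i\in V}$ we put $\|x\|=\max_i|x_i|$, where $|\cdot|$ is Euclidean. Matrices carry the induced norm. Lie derivatives are written $L_fh$.

### B. Control Barrier Functions and Backup Sets

Consider
$$\dot x=f(x)+\sum_{j\in V}g_j(x)u_j,\qquad u\in\mathbb U=\prod_j\mathbb U_j,\tag{1}$$
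with nonempty compact convex sets $\mathbb U_j$. Node $i$ has a $C^1$ constraint function $h_i$. The safe set is $\hat{\mathcal S}=\{\hat h\ge0\}$, where $\hat h=\min_ih_i$. For $\gamma>0$, define
$$\chi_i(x,u)=L_fh_i(x)+\sum_jL_{g_j}h_i(x)u_j+\gamma h_i(x).$$
Given a desired input $v\in\mathbb U$, the centralized filter minimizes $\sum_j|u_j-v_j|^2$ subject to $\chi_i\ge0$ for all $i$. A Lipschitz feedback with all $\chi_i>0$ on $\hat{\mathcal S}$ renders $\hat{\mathcal S}$ invariant, because every active constraint increases.

The BCBF method certifies the states whose backup trajectory obeys the constraints until it reaches a safe invariant set. For any backup controller and horizon, these states lie in the *maximal control invariant set* $\mathcal S_\infty$. This is the set of states from which some measurable admissible input satisfies the constraints forever.

### C. Property A

Define
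$$\omega_G(\rho)=\min_\mu\ \max_{ij\in E}\ \tfrac12\|\mu_i-\mu_j\|_1,\tag{2}$$
where each $\mu_i$ is a probability distribution on $\mathcal N_\rho(i)$. This is a linear program [19]. A class $\mathcal G$ has *Property A* if $\sup_{G\in\mathcal G}\omega_G(\rho)\to0$ as $\rho\to\infty$.

For $\eta\in(0,1]$, a nonempty graph is an *$(\eta,K)$-expander* if $|\partial S|\ge\eta|S|$ whenever $|S|\le K$. Let $K_\eta(G)$ be the least integer $K\ge1$ such that no subgraph of $G$ is an $(\eta,K)$-expander. Then $2\le K_\eta(G)\le N$.

The next lemma is a quantitative form of results of Elek [20] and of Romero, Wrochna and Živný [21].

**Lemma 1.** *For each $\delta>0$ there are $\eta,C>0$, depending only on $D$ and $\delta$, such that $\omega_G(\rho)\le\delta$ whenever $\rho\ge C\log K_\eta(G)$.*

*Proof.* Let $K=K_\eta(G)$, and let $H$ be a subgraph without isolated nodes. Repeatedly split off a set $S$ with $|S|\le K$ and fewer than $\eta|S|$ edges to the remainder. Inside each piece, repeatedly grow a ball and split it off once it has at most $\eta$ outgoing edges per node.

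Each growth step multiplies the size of the ball by at least $1+\eta/D$. The resulting clusters therefore have radius at most $\rho_0=\log K/\log(1+\eta/D)$. At most $2\eta|V(H)|\le4\eta|E(H)|$ edges are cut.

Now give $E$ weights $\kappa_e\ge0$ of total one, cut the edges of weight zero, and fix an integer $t\ge2$. Assign edge $e$ the level $\lfloor\log_t\kappa_e\rfloor$. Cut the lightest residue class of levels modulo $t$, at cost at most $1/t$. The other edges form bands of consecutive levels. Weights differ by a factor at most $t^t$ within a band, and at least $t$ between bands.

Cut each edge that touches an edge of a heavier band, at cost at most $2D/t$. The bands are now node-disjoint. Cluster each as above, at total cost at most $4\eta t^t$, and make the remaining nodes singletons. Choose $t$ and then $\eta$ so that the overall cost is at most $\delta$.

By the minimax theorem, some random partition into clusters of radius at most $\rho_0$ separates each edge with probability at most $\delta$. Let $\mu_i$ be the law of the center of the cluster containing $i$. ∎

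## III. Main Results

### A. Problem Formulation

**Definition 1 ($L$-network).** Let $L\ge1$. System (1) with the functions $h_i$ is an *$L$-network on $G$* if the following hold for some integer $\ell\in[1,L]$, some $\gamma\in(0,L]$ and some $r\in[1/L,1]$.

(a) The quantities $\dot x_i$, $h_i$ and $\dot h_i$ depend only on states and inputs in $\mathcal N_\ell(i)$, and $L_{g_j}h_i=0$ for $d(i,j)>\ell$.

(b) We have $|u_j|\le L$ on $\mathbb U_j$. There is a product $\mathcal X$ of closed convex node sets whose interior contains $\hat{\mathcal S}$. On $\mathcal X$, we have $\sum_j|L_{g_j}h_i|\le L$, and the functions $h_i$, $L_fh_i$, $L_{g_j}h_i$ and $\dot x_i(\cdot,u)$, $u\in\mathbb U$, are $L$-Lipschitz.

(c) For every $x\in\hat{\mathcal S}$ there is $u^*\in\mathbb U$ with
$$\chi_i(x,u^*)\ge r\quad\text{for all }i.\tag{3}$$

We write $M\ge r$ for a bound on $\sum_j|L_{g_j}h_i|\operatorname{diam}\mathbb U_j$. One can take $M=2L^2$.

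Condition (c) is a uniform version of the boundary condition in [5]. Suppose that $\hat{\mathcal S}$ is compact and a continuous controller gives $\dot h_i>0$ wherever $h_i=0$ in $\hat{\mathcal S}$. Then (3) holds for some $\gamma$ and $r$ by compactness. The input $u^*$ may depend on the whole state.

**Definition 2 (Radius and gain).** A controller
$$u_j=k_j(x,\zeta)\in\mathbb U_j,\qquad\dot\zeta_j=p_j(x,\zeta),\qquad\zeta(0)=0,$$
has *radius $R$* and *gain $\Lambda$* if $k_j$ and $p_j$ are $\Lambda$-Lipschitz in $\|\cdot\|$ and depend only on entries in $\mathcal N_R(j)$. The same terms apply to a static filter $u_j=k_j(x,v)$.

Maps defined on $\mathcal X$ are extended by nodewise projection, which preserves radius and gain. The offline design may use the entire graph and model.

**Problem:** For which classes of graphs can every $L$-network be kept safe with a radius and gain independent of the particular graph?

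### B. Graphs of Subexponential Growth

We first localize the soft-min. Fix $\Gamma\ge0$ and put
$$D_\ell=D^{\ell+1},\qquad\delta=\frac1\ell\log\Big(1+\frac r{4M}\Big),\qquad N_\delta=\max_a\sum_ie^{-\delta d(a,i)}.$$
The effective count $N_\delta\le N$ is bounded on every class whose balls grow uniformly subexponentially. Define
$$\tilde h_j=-\frac1\theta\log\sum_{i\in\mathcal N_\ell(j)}e^{-\theta h_i},\qquad H_a=-\frac1\theta\log\sum_{i\in V}e^{-\delta d(a,i)-\theta h_i}.$$
Node $j$ enforces one affine constraint on its own input:
$$L_{g_j}\tilde h_j\,u_j\ge\max_{u_j'\in\mathbb U_j}L_{g_j}\tilde h_j\,u_j'-\frac r{8D_\ell}-\Gamma\max\{\tilde h_j,0\}.\tag{4}$$
This constraint is always solvable, and it admits every input when $\Gamma\tilde h_j\ge M$. The idea of greedy local decisions for an exponential potential comes from routing [22].

**Theorem 1 (Local soft-min threshold).** *Consider an $L$-network. Let $\gamma'=\gamma+2\Gamma D_\ell$ and*
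$$\theta\ge\theta^*=\frac{2\gamma'}r\log N_\delta.$$
*On $\hat{\mathcal S}$, every $u\in\mathbb U$ satisfying (4) for all $j$ gives $\dot H_a\ge-\gamma'H_a$ for all $a$. Such inputs keep $\tilde{\mathcal S}_\theta=\{\min_aH_a\ge0\}$ invariant, and*
$$\{\hat h\ge\theta^{-1}\log N_\delta\}\subseteq\tilde{\mathcal S}_\theta\subseteq\{\hat h>0\}.$$

*Proof.* The inclusions follow from $\hat h-\theta^{-1}\log N_\delta\le H_a<h_a$.

Fix $a$ and $x\in\hat{\mathcal S}$, and take $u^*$ from (3). Write $w_i=e^{-\delta d(a,i)}$, $y_i=e^{-\theta h_i}$ and $Y_j=\sum_{i\in\mathcal N_\ell(j)}y_i$. For $d(i,j)\le\ell$ we have
$$|w_j-w_i|\le\frac{rw_i}{4M},\qquad w_j\le2w_i,\qquad\max\{\tilde h_j,0\}\le h_i.$$
Together with (4), these bounds give
$$\begin{aligned}\sum_iw_iy_i\big(\dot h_i(x,u)-\dot h_i(x,u^*)\big)&=\sum_jw_jY_jL_{g_j}\tilde h_j(u_j-u_j^*)+\sum_{i,j}(w_i-w_j)y_iL_{g_j}h_i(u_j-u_j^*)\\&\ge-\sum_iw_iy_i\Big(\frac r4+2\Gamma D_\ell h_i\Big)-\frac r4\sum_iw_iy_i.\end{aligned}$$
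With $\pi_i=w_iy_i/\sum_kw_ky_k$, it follows that
$$\dot H_a=\sum_i\pi_i\dot h_i\ge\frac r2-\gamma'\sum_i\pi_ih_i.$$
Since $\theta h_i=\theta H_a+\log(w_i/\pi_i)$, Jensen's inequality gives $\sum_i\pi_ih_i\le H_a+\theta^{-1}\log N_\delta$. Hence $\dot H_a\ge-\gamma'H_a$.

A trajectory from $\tilde{\mathcal S}_\theta$ thus keeps all $H_a\ge0$ while it is in $\hat{\mathcal S}$, so it never reaches $\hat h=0$. ∎

**Remark 1.** The projection of $v_j+\kappa(L_{g_j}\tilde h_j)^\top$ onto $\mathbb U_j$ comes within $2L^2/\kappa$ of the maximum in (4). For $\kappa=16L^2D_\ell/r$, it is a filter of radius $2\ell$ and gain $O(1+\theta)$. A gain of order $\log N$ therefore protects $\{\hat h\ge1\}$ on every graph. This is why the Problem bounds the gain as well as the radius.

### C. General Case

Subexponential growth is not necessary. We next average solutions of overlapping local problems, as is done for linear programs in [15], [17]. The weights come from (2), and a penalty makes the solutions Lipschitz.

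**Theorem 2 (Sufficiency).** *Consider an $L$-network with $\ell M\omega_G(\rho)\le r/4$, and let $\nu\in(0,1]$. There is a static filter $k$ of radius $2\rho+\ell$, whose gain depends only on $D,L,\rho,\nu$, such that for all $x\in\hat{\mathcal S}$ and $v\in\mathbb U$:*

*(a) $\chi_i(x,k(x,v))\ge r/2$ for all $i$. In particular, $\hat{\mathcal S}$ is invariant.*

*(b) $\sum_j|k_j(x,v)-v_j|^2\le(1+\nu)\sum_j|u_j^*-v_j|^2$ for every $u^*\in\mathbb U$ satisfying (3).*

*Proof.* Let $\mu$ attain (2). Put $n=D^{\rho+\ell+1}$ and $P=128nL^2/r^2$. Let $\Phi(s)=\max\{s,0\}^2$ for $s\le1$ and $\Phi(s)=2s-1$ for $s\ge1$. For each node $a$, let $u^a$ minimize
$$\sum_{j\in\mathcal N_{\rho+\ell}(a)}\Big(\mu_j(a)+\frac\nu n\Big)|u_j-v_j|^2+P\sum_{i\in\mathcal N_\rho(a)}\Phi\big(r-\chi_i(x,u)\big)\tag{5}$$
over $u\in\mathbb U$ with $u_j=v_j$ outside $\mathcal N_{\rho+\ell}(a)$. Define
$$k_j(x,v)=\sum_a\mu_j(a)u_j^a\in\mathbb U_j.$$

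**1) Radius and gain.** Problem (5) uses data in $\mathcal N_{\rho+\ell}(a)$, so $k$ has radius $2\rho+\ell$. In the free variables, the feasible set is fixed and the objective is $(2\nu/n)$-strongly convex. Since $\Phi'$ is bounded and Lipschitz, the gradient is Lipschitz in $(x,v)$, with a constant depending only on $D,L,\rho$. The minimizer is Lipschitz with that constant times $n/(2\nu)$.

**2) Proof of (a).** Inserting $u^*$ in the free variables shows that the minimum of (5) is at most $8nL^2=Pr^2/16$. Hence $\chi_i(x,u^a)\ge3r/4$ for $i\in\mathcal N_\rho(a)$.

Fix $i$ and put $\bar u=\sum_a\mu_i(a)u^a$. Then $\chi_i(x,\bar u)\ge3r/4$, because $\chi_i$ is affine in $u$. For $j\in\mathcal N_\ell(i)$,
$$|k_j-\bar u_j|\le\tfrac12\|\mu_j-\mu_i\|_1\operatorname{diam}\mathbb U_j\le\ell\,\omega_G(\rho)\operatorname{diam}\mathbb U_j.$$
Replacing $\bar u$ by $k$ therefore lowers $\chi_i$ by at most $\ell M\omega_G(\rho)\le r/4$.

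**3) Proof of (b).** Convexity and the optimality of $u^a$ give
$$\sum_j|k_j-v_j|^2\le\sum_{a,j}\mu_j(a)|u^a_j-v_j|^2\le\sum_a\sum_{j\in\mathcal N_{\rho+\ell}(a)}\Big(\mu_j(a)+\frac\nu n\Big)|u_j^*-v_j|^2.$$
For each $j$, the coefficients on the right sum to at most $1+\nu$. ∎

For the converse, we build a network of buffers whose loads can always be routed, but not by a local rule. The loads are parity checks, and the local distributions below follow Grigoriev [23] and Schoenebeck [24]. The difficulty is to place the checks at bounded range on a prescribed graph in which only small sets expand. We use the Lovász local lemma, which Kun [25] applied to such graphs for another purpose.

**Lemma 2.** *Attach independent random variables to the nodes of a graph with degrees at most $\Delta$. For some of its nonempty connected node sets $S$, let $E_S$ be an event determined by the variables in $S$, with $\Pr(E_S)\le(8e\Delta)^{-|S|}$. Then with positive probability no $E_S$ occurs.*

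*Proof.* A node lies in at most $(e\Delta)^t$ connected sets of size $t$ [26]. With $p_S=(4e\Delta)^{-|S|}$, the sum of $p_S$ over the sets containing a given node is at most $1/3$. Hence
$$p_S\prod_{S'\cap S\ne\emptyset}(1-p_{S'})\ge p_S(2/3)^{|S|}\ge\Pr(E_S).$$
This is the hypothesis of the general local lemma [27, Lemma 5.1.1]. ∎

**Lemma 3.** *There are $\ell,Q\ge1$, depending only on $D$ and $\eta$, with the following property. Let $F$ be an $(\eta,K)$-expander with node set $V_F$ and balls $\mathcal N^F$. There are multilinear functions $q_i:[-1,1]^{V_F}\to[-1,1]$, each depending only on the coordinates in $\mathcal N^F_\ell(i)$, such that:*

*(a) For every $s$, some flow on $F$ has $|\psi_{ij}|\le D^\ell$ and $\sum_j\psi_{ij}\ge q_i(s)-\frac14$ for all $i$.*

*(b) The sets $W\subseteq V_F$ with $|W|\le K/(2Q)$ carry probability distributions $P_W$ on $\{\pm1\}^W$ that are consistent under marginalization. If $\mathcal N^F_\ell(i)\subseteq W$, then $q_i$ has mean one under $P_W$.*

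Thus the average load never exceeds $1/4$, while consistent local views show full load everywhere.

*Proof.* Let $m=\lceil32\log(32eD)\rceil$. Choose an integer $\ell\ge1$ so large that
$$Q:=(1+\eta/D)^\ell\ge8m\log(8e\Delta),\qquad\Delta:=mD^{2\ell+1}.$$
This is possible because $\log\Delta$ is affine in $\ell$. Adding its neighbors enlarges a set of at most $K$ nodes by a factor at least $1+\eta/D$. Therefore
$$|\mathcal N^F_\ell(S)|\ge Q|S|\quad\text{if }|S|\le K/Q.\tag{6}$$

**1) Supports.** A *check* is a pair $\alpha=(i,t)\in V_F\times\{1,\dots,m\}$. Choose its support $T_\alpha\subseteq\mathcal N_\ell^F(i)$ uniformly and independently. For a set $I$ of checks, let $T(I)$ be the symmetric difference of their supports. Join two checks if their nodes are within distance $2\ell$ in $F$. This graph has degrees at most $\Delta$.

Let $I$ be connected with $|I|\le K/Q$, and let $S$ be its set of nodes. Then $T(I)$ is a uniform random subset of $\mathcal N_\ell^F(S)$. By (6), that set has $n\ge Q|I|/m\ge4|I|$ elements. Hoeffding's inequality gives
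$$\Pr\big(|T(I)|<|I|\big)\le e^{-n/8}\le(8e\Delta)^{-|I|}.$$
By Lemma 2, we can fix supports that avoid all these events. Different connected components of a set of checks have disjoint supports, so
$$|T(I)|\ge|I|\quad\text{for every }I\text{ with }|I|\le K/Q.\tag{7}$$

**2) Signs.** Choose independent uniform signs $\sigma_\alpha$. With $s^T=\prod_{j\in T}s_j$, put
$$q_i(s)=\frac1m\sum_{t=1}^m\sigma_{(i,t)}\,s^{T_{(i,t)}}.$$
Let $S$ be connected in $F$ with $|\mathcal N^F_\ell(S)|\le2|S|$. By Hoeffding's inequality and a union bound, the probability that $\sum_{i\in S}q_i(s)>|S|/4$ for some sign vector $s$ is at most
$$4^{|S|}e^{-m|S|/32}\le(8eD)^{-|S|}.$$
By Lemma 2, we can fix signs that avoid all these events. Multilinearity extends the bound $\sum_{i\in S}q_i\le|S|/4$ to the whole cube.

**3) Proof of (a).** Every other connected set satisfies $|S|<|\mathcal N^F_\ell(S)\setminus S|\le D^\ell|\partial S|$. Summing over connected components gives
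$$\sum_{i\in S}\Big(q_i(s)-\frac14\Big)\le D^\ell|\partial S|\quad\text{for all }S\subseteq V_F.$$
By the max-flow min-cut theorem, these cut conditions imply (a).

**4) Proof of (b).** Let $\mathcal I_W$ consist of the sets $I$ with $|I|\le K/Q$ and $T(I)\subseteq W$. By (7), each has $|I|\le|W|\le K/(2Q)$. Hence $\mathcal I_W$ is a group under symmetric difference, and (7) shows that $T$ is injective on it. With $\sigma_I=\prod_{\alpha\in I}\sigma_\alpha$, define
$$P_W(s)=2^{-|W|}\sum_{I\in\mathcal I_W}\sigma_I\,s^{T(I)}.$$
For fixed $s$, the summand is a character of the group, so the sum is nonnegative.

Summing out a coordinate removes exactly the terms that contain it. This proves consistency. The total mass is one because $\mathcal I_\emptyset=\{\emptyset\}$.

If $\mathcal N_\ell^F(i)\subseteq W$ and $\alpha=(i,t)$, then $\{\alpha\}$ is the only $I\in\mathcal I_W$ with $T(I)=T_\alpha$. Hence $\sigma_\alpha s^{T_\alpha}$ has mean one, and so does $q_i$. ∎

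We also need a standard propagation estimate of Lieb–Robinson type [28].

**Lemma 4.** *Suppose that each $\dot y_i$ is a $\Lambda'$-Lipschitz function of the entries of $y$ in $\mathcal N_{R'}(i)$. If two solutions agree initially on $\mathcal N_{nR'}(i)$, then*
$$|y_i(t)-y_i'(t)|\le2^{-n}e^{3\Lambda't}\,\|y(0)-y'(0)\|.$$

*Proof.* Grönwall's inequality bounds all differences by $e^{\Lambda't}\|y(0)-y'(0)\|$. Integrating $p$ times improves this bound by the factor $(\Lambda't)^p/p!$ on $\mathcal N_{(n-p)R'}(i)$. Take $p=n$ and use $(2\Lambda't)^n/n!\le e^{2\Lambda't}$. ∎

**Theorem 3 (Necessity).** *For each $D$ and $\eta$ there are $L,c>0$ such that every graph $G$ carries an $L$-network with the following properties. Consider any controller of radius $R$ and gain $\Lambda$.*

*(a) If it keeps all trajectories from $\{\hat h\ge1\}$ in $\hat{\mathcal S}$, then $(1+R)(1+\Lambda)\ge c\log K_\eta(G)$.*

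*(b) If it keeps all trajectories from $\hat{\mathcal S}$ in $\hat{\mathcal S}$, then $1+R\ge c\log K_\eta(G)$.*

*Proof.* Constants $C$ depend only on $D$ and $\eta$. Let $K=K_\eta(G)-1$, and apply Lemma 3 to an $(\eta,K)$-expander $F\subseteq G$.

Node $i$ has state $(z_i,\xi_i)$ and one input $u_{ij}\in[0,D^\ell]$ for each neighbor $j$ in $F$. Let
$$\dot z_i=q_i(\sin\xi)-\frac12-\sum_j(u_{ij}-u_{ji}),\qquad\dot\xi_i=0,\qquad h_i=1-z_i.$$
The sine acts entrywise. Outside $F$, we set $q_i=0$ and the sum is empty. With the flow of Lemma 3(a), the input $u_{ij}=\max\{\psi_{ij},0\}$ gives $\dot h_i\ge1/4$ for all $i$. This is an $L$-network, with $\mathcal X$ the whole space and $L$ depending only on $D$ and $\eta$.

**1) Proof of (a).** For $s\in\{\pm1\}^{V_F}$, start from $z=0$, with $\xi=\pi s/2$ on $V_F$ and $\xi=0$ elsewhere. Define the flow
$$\Psi_{ij}(s)=\int_0^4(u_{ij}-u_{ji})\,dt.$$
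Since $z_i(4)\le1$, we have $\sum_j\Psi_{ij}(s)\ge4q_i(s)-3$.

The closed loop satisfies Lemma 4 with $R'=R+\ell$ and $\Lambda'\le C(1+\Lambda)$. Choose an integer $n\le C(1+\Lambda)$ with $8\pi\Lambda\,2^{-n}e^{12\Lambda'}\le1/(2D)$. Put
$$\rho=(n+1)R',\qquad W_{ij}=V_F\cap\big(\mathcal N_\rho(i)\cup\mathcal N_\rho(j)\big).$$
Let $\tilde\Psi_{ij}(s)$ be the value of $\Psi_{ij}$ after $s$ is reset to $+1$ outside $W_{ij}$. This is again a flow. Lemma 4, applied at the nodes read by $k_i$ and $k_j$, gives $|\tilde\Psi_{ij}-\Psi_{ij}|\le1/(2D)$. Hence
$$\sum_j\tilde\Psi_{ij}(s)\ge4q_i(s)-\frac72\quad\text{for all }i\in V_F\text{ and all }s.\tag{8}$$

Suppose that $D^{\rho+2}\le K/(2Q)$. Let $\bar\Psi_{ij}$ be the mean of $\tilde\Psi_{ij}$ under $P_{W_{ij}}$, so that $\bar\Psi$ is a flow. Inequality (8) involves only the coordinates in $W=V_F\cap\mathcal N_{\rho+1}(i)$. Averaging it under $P_W$ and using Lemma 3(b) gives
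$$\sum_j\bar\Psi_{ij}\ge\frac12\quad\text{for all }i\in V_F.$$
The left sides sum to zero, a contradiction.

Thus $K<2QD^{\rho+2}$. Since $\rho\le C(1+R)(1+\Lambda)$, claim (a) follows.

**2) Proof of (b).** Start instead from $z_i=1$ for all $i$. Invariance requires $\dot z_i(0)\le0$. The flow $\tilde\Psi_{ij}=u_{ij}(0)-u_{ji}(0)$ therefore satisfies $\sum_j\tilde\Psi_{ij}\ge q_i-\frac12$. It depends only on the coordinates in $W_{ij}$, now with $\rho=R+\ell$. The same averaging gives $K<2QD^{\rho+2}$. ∎

**Remark 2.** These bounds apply to each individual graph. For each $L$, Lemma 1 and Theorem 2 give an $\eta$ such that radius $O(\log K_\eta(G))$ suffices to keep $\hat{\mathcal S}$ invariant. For each $\eta$, Theorem 3 gives an $L$ for which this order is necessary. The required radius is thus governed by expanding subgraphs, whatever the number of constraints.

## IV. Connection to the BCBF Framework

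Section III starts from jointly feasible constraints. In the BCBF setting, only state constraints and a backup controller are given. We now construct jointly feasible local barriers for linear networks. We compare them with $\mathcal S_\infty$, and hence with every BCBF set.

**Assumption 1 (Linear network with bound $L\ge1$).**

(a) The dynamics are $\dot x=Ax+Bu$, with node dimensions at most $L$ and $\|A\|,\|B\|\le L$. The blocks $A_{ij}$ and $B_{ij}$ vanish for $d(i,j)>1$.

(b) The constraint set is $\mathcal S=\{x:x_{\mathcal N_1(i)}\in X_i\text{ for all }i\}$. Each $X_i$ and $\mathbb U_i$ is compact and convex, and lies between the origin-centered balls of radii $1/L$ and $L$.

(c) There is a backup controller $u=K_{\rm b}x$ with $\|K_{\rm b}\|\le L$ and $\|e^{(A+BK_{\rm b})t}\|\le Le^{-t/L}$ for $t\ge0$.

The backup controller may be centralized, and it need not respect the input bounds away from the origin.

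We use a modified Euler system, a familiar device in set invariance [29]:
$$x^+=A_\tau x+\tau Bu,\qquad A_\tau=I+\tau(A+\tau I).\tag{9}$$
Let $\mathcal C$ be the set of initial states of infinite trajectories of (9) in $\mathcal S\times\mathbb U$. It is convex, and it is compact by a diagonal argument. Let $\mathcal C_a$ be the set of states that agree on $\mathcal N_\rho(a)$ with some point of $\mathcal C$.

**Lemma 5.** *Under Assumption 1, there are $\tau_0\in(0,1]$ and $C>0$, depending only on $L$, such that for $0<\tau\le\tau_0$:*

*(a) $\mathcal C$ contains the ball of radius $L^{-3}$, and $\mathcal C\subseteq\mathcal S_\infty\subseteq(1+C\tau)\mathcal C$.*

*(b) $\bigcap_a\mathcal C_a\subseteq(1+C\omega_G(\rho))\,\mathcal C$.*

*Proof.* Implied constants depend only on $L$.

**1) Correction by the backup controller.** Put $A_{\rm b}=A+BK_{\rm b}$ and $\|x\|_*=\sup_{t\ge0}e^{t/L}\|e^{A_{\rm b}t}x\|$. Then $\|x\|\le\|x\|_*\le L\|x\|$. For small $\tau$, the matrix $Z=A_\tau+\tau BK_{\rm b}=e^{\tau A_{\rm b}}+O(\tau^2)$ satisfies $\|Z\|_*\le1-\tau/(2L)$.

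Suppose that $y_k\in(1+\delta)\mathcal S$ and $v_k\in\mathbb U$ for $k\ge0$, and that the residuals
$$w_k=y_{k+1}-A_\tau y_k-\tau Bv_k$$
have norm at most $\tau\delta$. Set $p_0=0$ and $p_{k+1}=Zp_k-w_k$. Then $\|p_k\|\le2L^2\delta$.

The pair $(y_k+p_k,\,v_k+K_{\rm b}p_k)$ solves (9) exactly. By Assumption 1(b), it lies in $(1+O(\delta))(\mathcal S\times\mathbb U)$. Rescaling gives
$$y_0\in(1+O(\delta))\,\mathcal C.\tag{10}$$

**2) Proof of (a).** If $\|x\|\le L^{-3}$, then $Z^kx$ and $K_{\rm b}Z^kx$ have norm at most $1/L$, so $x\in\mathcal C$.

For $x\in\mathcal C$, choose $u\in\mathbb U$ with $x^+\in\mathcal C$. The velocity $Ax+Bu=(x^+-x)/\tau+\tau(0-x)$ lies in the tangent cone of $\mathcal C$ at $x$. By the viability theorem [30], $\mathcal C$ is control invariant, so $\mathcal C\subseteq\mathcal S_\infty$.

Conversely, sample an admissible continuous trajectory with step $\tau$, and average its input over each step. The residuals are $O(\tau^2)$, so (10) applies with $\delta=O(\tau)$.

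**3) Proof of (b).** Let $x\in\bigcap_a\mathcal C_a$ and $\omega=\omega_G(\rho)$. For each $a$, choose an admissible trajectory $(x^a_k,u^a_k)$ of (9) whose initial state equals $x$ on $\mathcal N_\rho(a)$. With $\mu$ from (2), define
$$(y_{k,i},v_{k,i})=\sum_a\mu_i(a)\,(x^a_{k,i},u^a_{k,i}).$$
Then $y_0=x$ and $v_k\in\mathbb U$.

For fixed $i$, the average $\sum_a\mu_i(a)(x_k^a,u_k^a)$ is an admissible trajectory. It equals $(y_k,v_k)$ at node $i$, and its states and inputs are within $2L\omega$ of these at the neighbors of $i$. Hence $y_k\in(1+2L^2\omega)\mathcal S$.

The identity terms in $A_\tau$ contribute nothing to the residual at node $i$, so $|w_{k,i}|\le4L^2\tau\omega$. Now apply (10). ∎

**Theorem 4 (Local soft-min barriers for the maximal set).** *There is $c_0>0$, depending only on $L$, with the following property. Let Assumption 1 hold, let $0<\varepsilon\le1/2$, and suppose that $\omega_G(\rho)\le c_0\varepsilon^2$. Then each node $a$ has a function $\tilde b_a$, a soft-min of affine functions of the states in $\mathcal N_\rho(a)$, such that*
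$$(1-\varepsilon)\mathcal S_\infty\subseteq\tilde{\mathcal B}:=\{\min_a\tilde b_a\ge0\}\subseteq\mathcal S_\infty.\tag{11}$$
*With $h_a=\tilde b_a$, the system is an $L'$-network. The bound $L'$, the number of affine terms and the smoothing parameter depend only on $D,L,\rho,\varepsilon$.*

*Proof.* Take $C$ from Lemma 5 and put $C_1=2C+2$. For $\tau\le\tau_0$, let
$$\sigma=\frac{\tau^2}{4C_1},\qquad\beta=(1+\sigma)(1+C\sigma),$$
so that $\beta+\sigma\le1+C_1\sigma$. Choose $\tau=c_1\varepsilon$, with $c_1$ depending only on $L$ and so small that
$$\frac{1-\sigma}{\beta(1+C\tau)}\ge1-\varepsilon.$$
With $c_0=c_1^2/(4C_1)$, the hypothesis reads $\omega_G(\rho)\le\sigma$.

**1) Construction.** The projection of $\mathcal C$ onto the coordinates in $\mathcal N_\rho(a)$ has dimension at most $LD^{\rho+1}$. It lies between the balls of radii $L^{-3}$ and $L$. Take a net of its polar set with mesh $\sigma/(2L)$ in the dual norm. This gives linear functionals $p_1,\dots,p_J$ of norm at most $L^3$ with
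$$\mathcal C_a\subseteq\{x:\max_kp_kx\le1\}\subseteq(1+\sigma)\mathcal C_a.$$
Allowing repetitions, $J\ge2$ depends only on $D,L,\rho,\varepsilon$. Define
$$\tilde b_a(x)=-\frac1\theta\log\sum_{k=1}^Je^{-\theta(1-\beta p_kx)},\qquad\theta=\frac{\log J}\sigma.$$
This function is concave, and it lies at most $\sigma$ below $\min_k(1-\beta p_kx)$.

**2) Inclusions.** If $x\in\tilde{\mathcal B}$, then $\beta x\in(1+\sigma)\bigcap_a\mathcal C_a\subseteq\beta\mathcal C$ by Lemma 5(b). Thus $\tilde{\mathcal B}\subseteq\mathcal C\subseteq\mathcal S_\infty$. Moreover,
$$\tilde b_a\ge1-\beta t-\sigma\quad\text{on }t\mathcal C,\qquad t\ge0.\tag{12}$$
Taking $t=(1-\sigma)/\beta$ and using Lemma 5(a) gives the first inclusion in (11).

**3) Joint feasibility.** For $x\in\tilde{\mathcal B}$, choose one input $u\in\mathbb U$ with $x^+\in\mathcal C$. Concavity and (12) give, for every $a$,
$$\nabla\tilde b_a(x)^\top(x^+-x)\ge-C_1\sigma-\tilde b_a(x),\qquad-\nabla\tilde b_a(x)^\top x\ge1-\sigma-\tilde b_a(x).$$
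Since $Ax+Bu=(x^+-x)/\tau-\tau x$, we obtain
$$\dot{\tilde b}_a+\Big(\tau+\frac1\tau\Big)\tilde b_a\ge\tau(1-\sigma)-\frac{C_1\sigma}\tau\ge\frac\tau2.$$
This is (3) with $r=\tau/2$.

Take $\ell=\rho+1$ and $\mathcal X=\{\|x\|\le2L\}$. The gradient of $\tilde b_a$ has dual norm at most $\beta L^3$, and its Hessian is bounded in terms of $\theta$ and $L$. The remaining bounds of Definition 1 follow. ∎

The converse turns the dual of (2), identified by Bell and Nagórko [19], into a control system.

**Theorem 5 (Unavoidable loss).** *There are $L_0$ and $C$, depending only on $D$, such that for every $G$ and $\rho$, some linear network on $G$ with bound $L_0$ has the following properties for all $\varepsilon\in(0,1/2]$.*

*(a) If any functions $\tilde b_a$ of the states in $\mathcal N_\rho(a)$ satisfy (11), then $\varepsilon\ge\omega_G(\rho)/2$.*

*(b) Suppose that a controller of radius $R$ and gain $\Lambda$ keeps all trajectories from $(1-\varepsilon)\mathcal S_\infty$ in $\mathcal S$. If $\rho\ge C(1+R)(1+\Lambda+\log\frac1\varepsilon)$, then $\varepsilon\ge\omega_G(\rho)/3$.*

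*Proof.* Write $\omega=\omega_G(\rho)\le1$. Let $\kappa_{ij}=\kappa_{ji}\ge0$ range over weights on ordered adjacent pairs with total one. Let each $\psi^a$ range over flows with $|\psi^a_{ij}|\le1$. Then
$$\omega=\min_\mu\max_{\kappa,\psi}\sum_{i,j,a}\kappa_{ij}\psi^a_{ij}\mu_i(a).$$
The products $\kappa_{ij}\psi^a_{ij}$ range over a polytope, so the minimum and maximum can be exchanged. Fix maximizers of the exchanged problem.

Put $\kappa_i=\sum_j\kappa_{ij}$ and $p_{ij}=\kappa_{ij}/\kappa_i$, with $p_{ij}=0$ if $\kappa_i=0$. Define
$$\lambda_i^a=\sum_jp_{ij}\psi_{ij}^a\in[-1,1],\qquad\lambda_i=\min_{a\in\mathcal N_\rho(i)}\lambda_i^a.$$
Then $\sum_i\kappa_i\lambda_i=\omega$. Consider the network
$$\dot s_i=-s_i,\qquad\dot z_i=-z_i+s_i-\sum_jp_{ij}(u_{ij}-u_{ji}),$$
with $|s_i|\le2$, $|z_i|\le1/e$ and $|u_{ij}|\le1/2$. Assumption 1 holds with $K_{\rm b}=0$.

Let $x^*$ have $z=0$ and $s_i=1+\lambda_i$. Let $x^a$ have $z=0$ and $s_i=1+\min\{\lambda_i,\lambda_i^a\}$. These two states agree on $\mathcal N_\rho(a)$.

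From $x^a$, the input $u_{ij}=e^{-t}\psi^a_{ij}/2$ gives
$$|z_i(t)|=te^{-t}\,|s_i(0)-\lambda^a_i|\le1/e,$$
so $x^a\in\mathcal S_\infty$. The inputs cancel in $\sum_i\kappa_iz_i$. Every trajectory from $(1-\varepsilon)x^*$ therefore satisfies
$$\sum_i\kappa_iz_i(1)=(1-\varepsilon)(1+\omega)/e.\tag{13}$$

In case (a), $\tilde b_a((1-\varepsilon)x^*)=\tilde b_a((1-\varepsilon)x^a)\ge0$ for all $a$. Hence $(1-\varepsilon)x^*\in\mathcal S_\infty$, and (13) gives $(1-\varepsilon)(1+\omega)\le1$. Thus $\omega\le2\varepsilon$.

In case (b), compare the trajectories from $(1-\varepsilon)x^*$ and $(1-\varepsilon)x^a$, which start at distance at most two. Lemma 4 applies with $R'=R+1$, $\Lambda'=O(1+\Lambda)$ and $n=\lfloor\rho/R'\rfloor$. For large enough $C$, the first trajectory has $z_a(1)\le(1+\varepsilon)/e$ for every $a$. Then (13) gives $\omega\le3\varepsilon$. ∎

**Corollary 1 (Characterization).** *For a class $\mathcal G$ of finite connected graphs with degrees at most $D$, the following are equivalent. All networks below are on graphs in $\mathcal G$, and $\varepsilon\in(0,1/2]$.*

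1. *$\mathcal G$ has Property A.*
2. *For each $L$ there are $R,\Lambda$ such that every $L$-network has a static filter of radius $R$ and gain $\Lambda$ with all $\chi_i>0$ on $\hat{\mathcal S}$.*
3. *For each $L$ there are $R,\Lambda$ such that every $L$-network has a controller of radius $R$ and gain $\Lambda$ keeping trajectories from $\{\hat h\ge1\}$ in $\hat{\mathcal S}$.*
4. *For each $L,\varepsilon$ there is $\rho$ such that every linear network with bound $L$ has smooth functions $\tilde b_a$ of the states in $\mathcal N_\rho(a)$ that satisfy (11), and satisfy (3) for some $\gamma,r>0$.*
5. *For each $L,\varepsilon$ there are $R,\Lambda$ such that every linear network with bound $L$ has a controller of radius $R$ and gain $\Lambda$ keeping trajectories from $(1-\varepsilon)\mathcal S_\infty$ in $\mathcal S$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, and fixing the desired input gives $2\Rightarrow3$. Under 3, Theorem 3 shows that $K_\eta$ is bounded on $\mathcal G$ for each $\eta$, so Lemma 1 gives 1.

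Theorem 4 gives $1\Rightarrow4$. Applying Theorem 2 to the resulting $L'$-network gives $1\Rightarrow5$. Under 4 or 5, Theorem 5 provides for each $\varepsilon$ a radius $\rho$ with $\sup_{G\in\mathcal G}\omega_G(\rho)\le3\varepsilon$, which is 1. ∎

**Remark 3.** For small $\omega_G(\rho)>0$, steps 1 and 2 of the proof of Theorem 4 also work with $\tau=\sigma=\omega_G(\rho)$. They then give (11) with loss $O(\omega_G(\rho))$, so Theorem 5(a) has the right order for the inclusions alone. With joint feasibility we obtain only $O(\sqrt{\omega_G(\rho)})$. We do not know whether the square root is necessary.

## V. Examples

**Rings.** Uniform distributions on balls give $\omega_G(\rho)\le1/(2\rho+1)$. Equality holds for $N>2\rho+1$. Indeed, the variation of $i\mapsto\mu_i(a)$ around the ring is at least $2\sum_i\mu_i(a)/(2\rho+1)$, and we can sum over $a$.

For $\ell=1$, Theorem 1 holds with
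$$\theta^*\le\frac{2\gamma'}r\log\Big(1+\frac{8M}r\Big),$$
and Theorem 2 holds with $\rho=\lceil2M/r\rceil$. Neither bound involves $N$. On long rings, Theorem 5 shows that barriers of range $\rho$ lose at least $1/(4\rho+2)$ for some linear network.

**Trees and planar graphs.** Every planar graph has a random partition into sets of diameter at most $\rho$ that separates each edge with probability $O(1/\rho)$ [31]. Hence $\omega_G(\rho)=O(1/\rho)$, and Theorem 2 needs radius $O(\ell M/r)$. This includes binary trees, whose exponential growth makes $N_\delta$ unbounded.

For linear networks, Theorem 4 gives barriers of range $O(\varepsilon^{-2})$, with $M=O(1)$ and $r$ proportional to $\varepsilon$. A filter of radius $O(\varepsilon^{-3})$ therefore protects $(1-\varepsilon)\mathcal S_\infty$ on planar networks of any size.

**Expanders.** If $|\partial S|\ge\eta|S|$ for all $|S|\le N/2$, then $K_\eta(G)>N/2$. For the network of Theorem 3, invariance of the safe set requires a radius of order $\log N$, which is the order of the diameter. Giving up a boundary layer allows radius to be exchanged for gain, as in Remark 1, but the two cannot both stay bounded.

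## VI. Conclusion

For uniformly regular control-affine networks of bounded degree, Property A decides whether a centralized feasibility margin can always be turned into a filter of size-independent radius and gain. For linear networks under Assumption 1, it also decides whether local soft-min barriers can approach the maximal control invariant set.

The negative results concern the worst network on a given graph, so particular systems on expanders may still have local filters. The positive results use a global offline design, and their constants can grow quickly with the radius. Open directions include the gap in Remark 3, maximal sets of nonlinear networks, and time-varying graphs.
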